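\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\bJ}{\bar{J}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Bias Decay for the $\ell_2$-Regularized Linear Estimator in Inverse Ising Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bias of ridge regression is considered for the inverse Ising problem on a tree-like network. Meng, Obuchi and Kabashima showed that the mean estimates are supported on the true neighbors of the center spin when there is no regularization, and that with regularization they are nonzero elsewhere but decay exponentially with the distance. Their first proof uses the Bethe formula for the inverse correlation matrix, and their second uses an induction on the signs of all descendants of a spin. We obtain both theorems, with the same constants, by cutting one edge and computing three averages. The induction on signs is replaced by the fact that the average of a square is nonnegative, and no matrix is inverted. The same computation bounds the total squared bias beyond a given distance, with no condition on the degrees.
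\end{abstract}

\section{Introduction}

The inverse Ising problem asks for the couplings of a spin system given samples of its configurations, and it serves as a basic model of network inference in biology and machine learning \cite{NZB}. A common approach, which goes back to the pseudolikelihood method \cite{Besag}, is to regress each spin on the others. The typical performance of such local estimators has been computed by the replica and cavity methods, first for dense networks \cite{BO} and then for sparse ones \cite{AKOX}.

In \cite{MOK}, Meng, Obuchi and Kabashima carried out this analysis for $\ell_2$-regularized (ridge) linear regression. They arrived at a linear system for the mean estimates and established two theorems on its solution. Theorem 1 gives the solution without regularization, which vanishes outside the true neighborhood. Theorem 2, the main one, says that regularization makes the remaining mean estimates nonzero, and that they shrink by an explicit factor $\delta<1$ or more at each step away from the center. This decay underlies their two-stage estimator.

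The two theorems have separate proofs in \cite{MOK}. The first compares a block inverse of the correlation matrix with the Bethe formula \cite{RT,NB}. The statement about the support also follows from a zero-gradient argument \cite{AKOX} and, on trees, from the theory of generalized covariance matrices \cite{LW}. The second proof makes all couplings positive by a gauge transformation and combines the equations of a spin and its parent. This leaves a sum over all descendants of the spin, which is controlled by treating leaves and internal spins separately and showing inductively that all its terms have one sign. The argument works with ratios of mean estimates and leaves implicit that the denominators are nonzero. The later studies \cite{MOK21,MOK23} concern $\ell_1$ regularization, and we know of no other proof of Theorem 2.

In this paper we show that the terms of that sum need not be examined. Multiplying the equations of a branch by their own unknowns and adding them shows that the sum has the required sign. This one identity, together with the parent--child relation of \cite{MOK}, gives the decay, the nonvanishing and the unregularized solution. The only property of the model that we use is that correlations multiply along paths.

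Section \ref{sec:problem} fixes the setting. Section \ref{sec:analysis} derives the two identities and states the theorems, Section \ref{sec:total} draws a consequence for the total bias, and Section \ref{sec:summary} discusses the range of the argument. The short deductions from the identities are in the appendices.

\section{Inverse Ising Problem}\label{sec:problem}

The teacher is an Ising model on spins $s_0,\dots,s_{N-1}\in\{\pm1\}$ with finite couplings $J^*_{ij}$ and no external field,
\begin{equation}
P(\boldsymbol{s})\propto\exp\Big(\sum_{i<j}J^*_{ij}s_is_j\Big).
\end{equation}
Its network has an edge wherever $J^*_{ij}\ne0$, and $\av{\cdot}$ denotes the teacher's average.

\subsection{Linear Estimator}

From $M=\alpha N$ samples $\boldsymbol{s}^{(\mu)}$, the student estimates the couplings $J_j^*=J^*_{0j}$ of the center spin $s_0$ by minimizing
\begin{equation}
\sum_{\mu=1}^M\Big(s_0^{(\mu)}-\sum_{j\ne0}J_js_j^{(\mu)}\Big)^2+\lambda N\sum_{j\neq0}J_j^2,\qquad\lambda\ge0.
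\end{equation}
Let $\Omega_n$ be the set of spins at distance $n$ from $s_0$. Fix $d\geq1$ and put $\Psi_d=\Omega_1\cup\dots\cup\Omega_d$. The \emph{mean estimates} $\{\bJ_j\}_{j\in\Psi_d}$ are defined by the linear system \cite[eq.~(46)]{MOK}
\begin{equation}\label{eq:system}
\eps\bJ_j+\sum_{k\in\Psi_d}\bJ_k\av{s_ks_j}=\av{s_0s_j},\qquad j\in\Psi_d,
\end{equation}
where $\eps=2\lambda/\kappa$ and $\kappa>0$ is an order parameter whose value plays no role below. As in \cite{MOK}, we also write $D=1+\eps$.

Both theorems of \cite{MOK} are statements about the solution of \eqref{eq:system}. The replica calculation that relates this solution to the estimator computed from samples is not part of them, and we neither use it nor make it rigorous.

\subsection{Problem Setup: Tree-Like Teacher in the Paramagnetic Phase}

The assumption that the teacher is tree-like and paramagnetic has the same meaning here as in the proofs of \cite{MOK}. The network on $\{0\}\cup\Psi_d$ is a finite tree $T$, and for $k,l\in T$,
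\begin{equation}\label{eq:path}
\av{s_ks_l}=\prod_{e\,\in\,\text{path from $k$ to $l$}}\tanh J^*_e .
\end{equation}
This correlation matrix is used directly in Appendix G of \cite{MOK}, and through its inverse in Appendix F there. We recall in \ref{app:tree} that \eqref{eq:path} is exact whenever the teacher network is a tree, and that the matrix is positive definite. In particular, \eqref{eq:system} has a unique solution. For a locally tree-like network, \eqref{eq:path} is the paramagnetic assumption on the limit $N\to\infty$ at fixed $d$. The solution of \eqref{eq:system} is continuous in the correlations, so the results below then describe its limit.

We root $T$ at $0$. For $j\in\Psi_d$ with parent $i$, put $\theta_j=\tanh J^*_{ij}$, so that $0<|\theta_j|<1$. Either sign is allowed. The \emph{branch} $B_j$ consists of $j$ and all its descendants in $T$.

\section{Analysis of the Mean Estimates}\label{sec:analysis}

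\subsection{Cutting a Single Edge}

Introduce the residual and its correlations with the spins,
\begin{equation}
r=s_0-\sum_{k\in\Psi_d}\bJ_ks_k,\qquad u_k=\av{rs_k}\quad(k\in T).
\end{equation}
The system \eqref{eq:system} then reads
\begin{equation}\label{eq:normal}
u_k=\eps\bJ_k,\qquad k\in\Psi_d .
\end{equation}
For $j\in\Psi_d$, let $h_j=\sum_{k\in B_j}\bJ_ks_k$ be the contribution of the branch $B_j$, and let $m_j=\av{h_js_j}$.

\begin{lemma}\label{lem:cut}
Let $\eps\ge0$. For every $j\in\Psi_d$ with parent $i$, including the case $i=0$,
\begin{align}
\theta_ju_i&=u_j+(1-\theta_j^2)\,m_j,\label{eq:edge}\\
u_jm_j&=\eps\sum_{k\in B_j}\bJ_k^2+\av{(h_j-m_js_j)^2}.\label{eq:square}
\end{align}
\end{lemma}

\begin{proof}
The path from any $l\in T\setminus B_j$ to any $k\in B_j$ crosses the edge $(i,j)$, so \eqref{eq:path} gives
\begin{equation}\label{eq:factor}
\av{s_ls_k}=\theta_j\av{s_ls_i}\av{s_js_k}.
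\end{equation}
Write $r=g-h_j$, where $g$ is a linear combination of spins outside $B_j$, and put $a=\av{gs_i}$. Multiply $r$ by $s_i$, $s_j$ and $h_j$ in turn, and average using \eqref{eq:factor}:
\begin{equation}\label{eq:three}
u_i=a-\theta_jm_j,\qquad u_j=\theta_ja-m_j,\qquad \av{rh_j}=\theta_jam_j-\av{h_j^2}.
\end{equation}
Eliminating $a$ from the first two equations gives \eqref{eq:edge}. Eliminating it from the last two gives $u_jm_j=\av{rh_j}+\langle h_j^2\rangle-m_j^2$. This is \eqref{eq:square}, because $\av{rh_j}=\eps\sum_{k\in B_j}\bJ_k^2$ by \eqref{eq:normal} and $s_j^2=1$.
\end{proof}

For $i\neq0$, identity \eqref{eq:edge} is the combination of two rows of \eqref{eq:system} that appears in Appendix G of \cite{MOK}, and $m_j-\bJ_j$ is the sum over descendants mentioned in the Introduction. What we add is \eqref{eq:square}, an instance of the familiar energy method of testing a linear equation against its own solution.

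\subsection{Nearest-Neighbor Effect}

We begin with $\lambda=0$, where the square in \eqref{eq:square} has to vanish.

\begin{theorem}[{\cite[Theorem 1]{MOK}}]\label{thm:zero}
Assume \eqref{eq:path}, let $\lambda=0$, and put $c=|\Omega_1|$. Then $\bJ_j=0$ for $j\in\Psi_d\setminus\Omega_1$, and
\begin{equation}\label{eq:zero}
\bJ_j=\Big(\sum_{k\in\Omega_1}\frac{1}{1-\tanh^2J_k^*}-c+1\Big)^{-1}\frac{\tanh J_j^*}{1-\tanh^2J_j^*},\qquad j\in\Omega_1.
\end{equation}
If $|J_j^*|=K$ for all $j\in\Omega_1$, this becomes
\begin{equation}\label{eq:zero-uniform}
\bJ_j=\frac{\tanh K}{1+(c-1)\tanh^2K}\,\operatorname{sign}(J_j^*),\qquad j\in\Omega_1.
\end{equation}
\end{theorem}

See \ref{app:zero} for the proof. For $\lambda>0$ we discard the square instead, and this yields the main theorem.

\begin{theorem}[{\cite[Theorem 2]{MOK}}]\label{thm:main}
Assume \eqref{eq:path} with $|J_e^*|=K>0$ on all edges of $T$, and let $\lambda>0$. Put
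\begin{equation}
\theta=\tanh K,\qquad D=1+\frac{2\lambda}{\kappa},\qquad\delta=\theta\,\frac{D-1}{D-\theta^2}<\theta .
\end{equation}
Then every $\bJ_j$, $j\in\Psi_d$, is nonzero and has the sign of $\av{s_0s_j}$. If $j$ has parent $i\ne0$, then
\begin{equation}\label{eq:decay}
|\bJ_j|\le\delta\,|\bJ_i|,
\end{equation}
with equality exactly when $j$ is a leaf of $T$. Consequently,
\begin{equation}\label{eq:decay-n}
0<|\bJ_j|\le\delta^{\,n-1}|\bJ_k|
\end{equation}
for every $j\in\Omega_n$, $2\le n\le d$, and its ancestor $k\in\Omega_1$.
\end{theorem}

See \ref{app:main} for the proof. By the equality case, \eqref{eq:decay-n} is strict unless $j$ is a leaf in $\Omega_2$. The proof does not need uniform couplings: in general, \eqref{eq:decay} holds with $\theta$ replaced by $|\theta_j|$ in the definition of $\delta$.

\section{Structure Learning and the Total Bias}\label{sec:total}

The two-stage estimator of \cite{MOK} thresholds the ridge estimates and then refits the survivors without regularization. Its analysis keeps only a few generations, so one wants the \emph{total} bias of the distant generations to be small. In \cite{MOK} this is shown for $c$-regular networks by multiplying the pointwise bound by the size of a generation, which leads to the condition $(c-1)\tanh^2K<1$. Identity \eqref{eq:square} controls a whole branch at once, so the spins need not be counted.

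\begin{corollary}\label{cor:total}
In the setting of Theorem \ref{thm:main}, put $\gamma=(D-1)/(D-\theta^2)<1$. For $1\le n\le d$,
\begin{equation}\label{eq:total}
\sum_{k\in\Omega_n\cup\dots\cup\Omega_d}\bJ_k^2\le\frac{\gamma^{\,n}}{4(D-1)} .
\end{equation}
\end{corollary}

See \ref{app:total} for the proof. For given $D$ and $\theta$, the bound depends neither on the depth $d$ nor on the degrees. It therefore applies also to irregular trees, such as the local limits of Erd\H{o}s--R\'enyi graphs.

\section{Summary and Discussion}\label{sec:summary}

We have derived both theorems of \cite{MOK} from the three averages in \eqref{eq:three}. Without regularization the square in \eqref{eq:square} vanishes, which confines the mean estimates to the true neighbors. With regularization it is nonnegative, which gives the factor $\delta$. The Bethe formula, the block inversion, the gauge transformation and the induction over descendants are no longer needed.

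The contraction across an edge uses only the factorization \eqref{eq:factor} at that edge. Hence \eqref{eq:decay} also holds at any bridge $(i,j)$ of strength $K$ in a finite zero-field Ising model, where $i,j\in\Psi_d$ and $j$ is on the side away from $s_0$, whatever loops the two sides contain. To see \eqref{eq:factor} there, write $e^{J^*_{ij}s_is_j}\propto1+\theta_js_is_j$ and note that, once the bridge is deleted, the two sides are independent and each is invariant under flipping all its spins. The argument says nothing about edges on short loops, or about nonzero external fields, for which \eqref{eq:factor} generally fails.

\appendix
\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{Appendix \Alph{subsection}}

\subsection{Correlations on a Tree}\label{app:tree}

The following facts are classical. On a finite tree, the spin $s_0$ and the edge products $s_is_j$ parametrize the configurations bijectively, and the Boltzmann weight factorizes in these variables. The edge products are therefore independent, with means $\tanh J^*_{ij}$. Since $s_ks_l$ is their product along the path from $k$ to $l$, formula \eqref{eq:path} follows.

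In particular, \eqref{eq:path} is the correlation matrix of the Ising model on $T$ itself, in which every configuration has positive probability. If $\langle(\sum_kv_ks_k)^2\rangle=0$, then $\sum_kv_ks_k=0$ for all choices of signs, and so $v=0$. Thus the matrix is positive definite.

\subsection{Proof of Theorem \ref{thm:zero}}\label{app:zero}

Let $\eps=0$ and $j\in\Omega_1$. Then $u_j=0$ by \eqref{eq:normal}, so \eqref{eq:square} gives $\av{(h_j-m_js_j)^2}=0$. By positive definiteness, $\bJ_j=m_j$ and $\bJ_k=0$ for all other $k\in B_j$. These branches cover $\Psi_d$, so the mean estimates vanish outside $\Omega_1$. Now \eqref{eq:edge} and the definition of $u_0$ read
\begin{equation}
\bJ_j=\frac{\theta_j}{1-\theta_j^2}\,u_0,\qquad u_0=1-\sum_{k\in\Omega_1}\theta_k\bJ_k .
\end{equation}
Substituting the first equation into the second gives
\begin{equation}
u_0=\Big(1+\sum_{k\in\Omega_1}\frac{\theta_k^2}{1-\theta_k^2}\Big)^{-1}
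=\Big(\sum_{k\in\Omega_1}\frac1{1-\theta_k^2}-c+1\Big)^{-1}.
\end{equation}
This proves \eqref{eq:zero}, and setting $|\theta_k|=\tanh K$ gives \eqref{eq:zero-uniform}. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\eps>0$. By \eqref{eq:normal}, $u_0=\av{r^2}+\eps\sum_{k\in\Psi_d}\bJ_k^2$, which is positive because $r=s_0$ if all $\bJ_k$ vanish. If $u_j=0$ for some $j\in\Psi_d$, then \eqref{eq:square} forces $\bJ_k=0$ on $B_j$. Hence $m_j=0$, and \eqref{eq:edge} gives $u_i=0$ at the parent $i$. Repeating this up to the root contradicts $u_0>0$. So every $\bJ_j=u_j/\eps$ is nonzero.

Keeping only the term $k=j$ on the right of \eqref{eq:square} gives $u_jm_j\ge\eps\bJ_j^2=u_j^2/\eps$, that is, $m_j/u_j\geq1/\eps$. Dividing \eqref{eq:edge} by $u_j$, we obtain
\begin{equation}\label{eq:ratio}
\frac{\theta_ju_i}{u_j}=1+(1-\theta_j^2)\frac{m_j}{u_j}\ \ge\ 1+\frac{1-\theta_j^2}{\eps}=\frac{D-\theta_j^2}{D-1}.
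\end{equation}
For $i\ne0$ we have $u_i/u_j=\bJ_i/\bJ_j$, so this proves \eqref{eq:decay} and hence \eqref{eq:decay-n}.

The discarded terms of \eqref{eq:square} vanish if $B_j=\{j\}$, and otherwise their sum is positive because every $\bJ_k$ is nonzero. This settles the case of equality. Finally, \eqref{eq:ratio} shows that $u_j$ has the sign of $\theta_ju_i$. As $u_0>0$, the sign of $\bJ_j$ is that of the path product $\av{s_0s_j}$. \qed

\subsection{Proof of Corollary \ref{cor:total}}\label{app:total}

Put $W_n=\sum_{j\in\Omega_n}u_jm_j$. The branches $B_j$, $j\in\Omega_n$, partition $\Omega_n\cup\dots\cup\Omega_d$, so by \eqref{eq:square} the left side of \eqref{eq:total} is at most $W_n/\eps$. It remains to show that $W_n\le\gamma^n/4$.

Multiplying \eqref{eq:ratio} by $\gamma u_jm_j>0$ gives $u_jm_j\le\gamma u_i\theta_jm_j$, and $\theta_jm_j=\av{s_ih_j}$ by \eqref{eq:factor}. The sum of $h_j$ over the children $j$ of $i$ is $s_0-r$ if $i=0$, and $h_i-\bJ_is_i$ otherwise. Therefore
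\begin{equation}
\sum_{j\text{ child of }i}u_jm_j\le
\begin{cases}
\gamma u_0(1-u_0)\le\gamma/4, & i=0,\\[2pt]
\gamma(u_im_i-\eps\bJ_i^2)\le\gamma u_im_i, & i\ne0.
\end{cases}
\end{equation}
Thus $W_1\le\gamma/4$ and $W_{n+1}\le\gamma W_n$ for $n<d$, as required. \qed

\end{document}
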